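# Stability of Slow-Fast Nonlinear Dynamics: Multiple Moving Equilibria Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear systems driven by a fast periodic input and by a slow input that may jump but has small average total variation. The frozen average system may have several equilibria. We assume that they are hyperbolic and that every frozen solution in a compact trapping region converges to one of them. We construct a finite union of polytopes that contains, in the slow-fast limit and for almost every initial state, the vector of fractions of time spent near the moving equilibria. This set is exact for generic average dynamics, provided the slow input can take at least $(n+1)^2$ values in state dimension $n$: each of its points is approached on an open set of initial states, however small the variation rate. For such systems we obtain a necessary and sufficient condition for almost every solution to track the stable equilibria in time average. When the condition fails, we give the worst-case fraction of time spent at unstable equilibria.

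## I. INTRODUCTION

This paper concerns the system
$$\dot x(t)=f(x(t),u_s(t),u_f(t/\varepsilon)),\tag{1}$$
with state $x\in\mathbb R^n$, slow input $u_s$, periodic fast input $u_f$, and small $\varepsilon>0$. Slowness is measured by total variation [2], which covers both continuous drift and switching with an average dwell time [3]. Tran, Liberzon, and Shim [1] proved that the state of (1) stays near a moving equilibrium of the average system if that equilibrium is globally exponentially stable for every frozen $u_s$. As they observe, global stability is what prevents a jump from throwing the state out of the basin of attraction.

We ask what happens when the frozen system has several equilibria. For constant $u_s$, the states that converge to unstable hyperbolic equilibria form a null set. One might therefore expect that, for slow enough $u_s$, almost every solution spends almost all of its time near stable equilibria. This can fail in two ways:

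- A long stay at a stable equilibrium compresses a set of states. A short burst of jumps can move that set to an unstable equilibrium, where it takes a long time to expand again.
- A burst can turn an expanding direction of a saddle into a contracting one, so that the set never leaves.

Reducing the variation rate removes neither effect.

Earlier results do not decide when these effects occur. Limit theorems based on invariant measures [4], input-to-state stability of multistable systems [5], and tracking bounds for moving equilibrium sets [6] control the distance to a whole invariant set. They do not distinguish stable from unstable parts of it. Tracking results in the theory of tipping [7] concern continuous parameter shifts and solutions that start near a stable branch. Almost global results are known for disturbances of small amplitude [8] and, through Lyapunov densities, for switched systems with a common equilibrium [9].

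Here large jumps are allowed. We group the moving equilibria into classes that can be reached from one another, and assign to each equilibrium a volume growth rate $\Lambda_i$ in a dimension determined by its class. Under the assumptions of Section II, the fractions of time $p_i$ spent at the equilibria by almost every solution asymptotically concentrate on one class and satisfy
$$\sum_i p_i\Lambda_i\le 0$$
(Theorem 1). For generic systems whose slow input has at least $(n+1)^2$ values, there is no other constraint (Theorems 2 and 3).

The proofs draw on several existing ideas. For $n=1$ the inequality resembles the entry–exit relation of slow-fast theory [10]. Our classes are a discrete-time version of chain control sets [11]. The volume estimate adapts Mañé's method [12], as developed for $C^1$ diffeomorphisms by Catsigeras, Cerminara, and Enrich [13]. The creation of sinks by mixing exponents in the absence of domination comes from [14]–[16], and the smallest index of domination plays a similar role for the lower spectral radius in [17]. In our problem the vector field cannot be perturbed. All mixing must be done by the input, in the presence of the fast oscillation, with a number of switches that stays bounded as the waiting times grow.

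*Notations:* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. On tuples we use the maximum of these norms. The singular values of a linear map $B$ are $s_1(B)\ge s_2(B)\ge\cdots$, and $\mathfrak m(B)$ is the smallest one. Eigenvalues $\lambda_1(A),\lambda_2(A),\dots$ are listed by decreasing real part. The total variation of $u_s$ on $[t_1,t_2]$, jumps included, is $\int_{t_1}^{t_2}\|du_s\|$. The constant $C$ may change from line to line.

## II. MAIN RESULTS

**Assumption 1 (System and fast input).** The map $f$ is $C^2$, and $u_f$ is bounded, piecewise continuous, and $T$-periodic.

The average system is
$$\dot x=g(x,u_s),\qquad g(x,u):=\frac1T\int_0^Tf(x,u,u_f(t))\,dt.\tag{2}$$
We call it *frozen* when $u_s$ is constant.

**Assumption 2 (Slow input).** The set $\Gamma\subset\mathbb R^m$ is a finite union of disjoint compact convex sets. The slow input belongs to the class $\mathcal S(\mu,\alpha)$ of right-continuous maps $u_s:[0,\infty)\to\Gamma$ with
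$$\int_{t_1}^{t_2}\|du_s\|\le\mu(t_2-t_1)+\alpha\qquad\text{for all }t_2\ge t_1\ge0.\tag{3}$$

Convex $\Gamma$ is the setting of [1]. For finite $\Gamma$, system (1) is a switched system and (3) is an average dwell-time condition.

**Assumption 3 (Equilibria).** There is a compact domain $X\subset\mathbb R^n$ with $C^1$ boundary such that, for every $u\in\Gamma$, the field $g(\cdot,u)$ points strictly inward on $\partial X$ and all its equilibria in $X$ are hyperbolic.

By the implicit function theorem, the equilibria form a finite covering of each component of $\Gamma$, and this covering is trivial by convexity. They therefore make up finitely many *branches* $\varphi_i:\Gamma_i\to X$, $i=1,\dots,N$, where each $\Gamma_i$ is a component of $\Gamma$. Put $A_i(u):=D_xg(\varphi_i(u),u)$. A branch is *stable* if these matrices are Hurwitz, and *unstable* otherwise.

For fixed $X$ and $\Gamma$, let $\mathcal G$ be the set of $C^2$ maps $g$ satisfying Assumption 3. It is open for $C^2$ convergence on compact sets, and the branches depend continuously on $g$.

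**Assumption 4 (Frozen convergence).** For every $u\in\Gamma$, each solution of $\dot x=g(x,u)$ in $X$ converges to an equilibrium.

*Remark 1.* Assumption 4 holds if each frozen system has a $C^1$ function whose derivative along solutions is negative away from the equilibria, as gradient systems do. The chain recurrent set then consists of hyperbolic equilibria, so the assumption also holds for all nearby $g$.

Fix $r>0$ such that distinct equilibria of any one frozen system are more than $2r$ apart. The *occupation vector* $p(t)\in\mathbb R^N$ of a solution of (1) is given by
$$p_i(t):=\frac1t\,\mathrm{meas}\{t'\in[0,t]:\ u_s(t')\in\Gamma_i,\ |x(t')-\varphi_i(u_s(t'))|\le r\}.$$
The *tracking error* $\mathrm{err}(t)$ is the minimum of $1$ and the distance from $x(t)$ to the stable equilibria of $g(\cdot,u_s(t))$ in $X$.

To describe what bursts can do, we use relaxed inputs, that is, measurable families $\nu_t$ of probability measures on $\Gamma$:
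$$\dot x=\int g(x,u)\,\nu_t(du),\qquad \dot Y=\Big(\int D_xg(x,u)\,\nu_t(du)\Big)Y,\qquad Y(0)=I.\tag{4}$$
Let $\mathcal R$ be the set of all triples $(x(0),x(1),Y(1))$ generated by (4) with $x(0)\in X$. This set is compact [18], and $x(1)$ always lies in the interior of $X$.

**Definition 1 (Classes).** For $\eta\ge0$, an *$\eta$-chain* is a sequence of points $x_k\in X$ and matrices $B_k$ such that every *step* $(x_k,x_{k+1},B_k)$ is within distance $\eta$ of $\mathcal R$. The *class* $K_i$ is the set of $x\in X$ such that, for every $\eta>0$, there are $\eta$-chains from $\varphi_i(u)$ to $x$ and from $x$ to $\varphi_i(u)$.

A chain can move along any connected set of rest points, so $K_i$ does not depend on $u\in\Gamma_i$. Classes are compact, and any two are equal or disjoint.

**Definition 2 (Index and volume rates).** The *index* $d(K)$ of a class $K$ is the smallest $d\in\{1,\dots,n-1\}$ for which there are $C,\lambda>0$ such that
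$$s_{d+1}(B_{k-1}\cdots B_0)\le Ce^{-\lambda k}s_d(B_{k-1}\cdots B_0),\qquad k\ge1,\tag{5}$$
along all two-sided infinite $0$-chains in $K$. If there is no such $d$, set $d(K)=n$. The *volume rate* of branch $i$ is
$$\Lambda_i:=\min_{u\in\Gamma_i}\sum_{j=1}^{d(K_i)}\operatorname{Re}\lambda_j(A_i(u)).$$

Let $\mathcal P$ be the set of probability vectors $q\in\mathbb R^N$ that are supported on the branches of a single class and satisfy
$$\sum_iq_i\Lambda_i\le0.\tag{6}$$
It is a finite union of polytopes. Our tracking condition is the following.

> **(C)** If a class contains an unstable branch, then $\Lambda_j>0$ for every branch $j$ of that class.

Stable branches have $\Lambda_j<0$, so (C) requires in particular that no class contain both stable and unstable branches.

**Theorem 1 (Behavior of almost every solution).** Let Assumptions 1–4 hold.

(a) For every $\delta>0$ there is $\mu^\star>0$, and then for every $\alpha\ge0$ there is $\varepsilon^\star>0$, such that the following holds. If $0<\varepsilon<\varepsilon^\star$ and $u_s\in\mathcal S(\mu^\star,\alpha)$, then for Lebesgue almost every $x(0)\in X$,
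$$\limsup_{t\to\infty}\operatorname{dist}(p(t),\mathcal P)\le\delta.$$

(b) Suppose that (C) holds. Then there are $\mu^\star,c>0$, and for every $\alpha\ge0$ there is $\varepsilon^\star>0$, such that the following holds. If $0\le\mu\le\mu^\star$, $0<\varepsilon<\varepsilon^\star$, and $u_s\in\mathcal S(\mu,\alpha)$, then for almost every $x(0)\in X$,
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathrm{err}(t')\,dt'\le c(\mu+\varepsilon).\tag{7}$$

The exceptional null sets depend on $u_s$ and $\varepsilon$. The converse needs a nondegeneracy condition.

**Definition 3 (Regularity).** A map $g\in\mathcal G$ is *regular* if:

- (R1) for each $x\in X$, the points $\hat g(x,u):=(g(x,u),D_xg(x,u))$, $u\in\Gamma$, are not contained in an affine hyperplane of $\mathbb R^n\times\mathbb R^{n\times n}$;
- (R2) the grouping of branches into classes and the indices of the classes are the same for all maps near $g$;
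- (R3) $\Lambda_i\ne0$ for all $i$.

**Theorem 2 (Exactness of $\mathcal P$).** Let Assumptions 1–3 hold and let $g$ be regular. There is $\alpha>0$ such that, for every $\delta>0$, there is $\varepsilon^\star>0$ with the following property. For all $0<\varepsilon<\varepsilon^\star$, $\mu>0$, and $q\in\mathcal P$, there is a periodic piecewise constant $u_s\in\mathcal S(\mu,\alpha)$ for which (1) has a locally exponentially stable periodic solution starting in the interior of $X$, and every solution in its basin satisfies
$$\limsup_{t\to\infty}|p(t)-q|\le\delta.$$

**Theorem 3 (Regularity is generic).** If $\Gamma$ has at least $(n+1)^2$ points, and in particular if it contains a segment, then the regular maps contain an open and dense subset of $\mathcal G$.

Maximizing the weight of the unstable branches subject to (6) gives the following consequence.

**Corollary 1 (Tracking criterion).** Let Assumptions 1–4 hold and let $g$ be regular. If (C) holds, then Theorem 1(b) gives the bound (7). If (C) fails, there are $\alpha,c'>0$ such that, for all small $\varepsilon$ and *every* $\mu>0$, some $u_s\in\mathcal S(\mu,\alpha)$ makes the time-averaged tracking error at least $c'$ on a nonempty open set of initial states.

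In the second case, fix a large enough $\alpha$. The largest asymptotic fraction of time that a positive-measure set of solutions can spend near unstable branches tends, as $\mu,\varepsilon\to0^+$, to $1$ if some unstable branch has $\Lambda_i<0$. Otherwise it tends to
$$\max\Big\{\frac{|\Lambda_j|}{\Lambda_i+|\Lambda_j|}:\ i\text{ unstable},\ j\text{ stable},\ K_i=K_j\Big\}.$$

The index counts how many of the leading directions the input can mix with one another. Inequality (6) says that volume in these directions cannot grow on average.

*Remark 2.* Replacing an index by an upper bound only enlarges $\mathcal P$. The bound $d=n$ turns $\Lambda_i$ into the minimal trace of $A_i$, and strictly invariant cones give better bounds. Unlike the estimate in [1], inequality (7) is an average in time and assumes a trapping region. Its right-hand side does not involve $\alpha$, so it tends to zero with $\mu$ and $\varepsilon$ even when the jumps stay large.

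## III. PROOF OF THEOREM 1

After some preliminaries, we show that the number of distinguishable solutions grows at an arbitrarily small exponential rate. We then show that a solution violating (6) is followed only by an exponentially small volume of initial states. The Borel–Cantelli lemma finishes the argument.

### A. Preliminaries

This subsection uses only Assumptions 1–3. Multiply $f$ by a compactly supported cutoff in $x$ that equals $1$ near $X$. By Lemma 1 below, this does not affect the solutions under study when $\varepsilon$ is small.

Let $h_k$ be the transition map of (1) from time $k$ to time $k+1$. It is a diffeomorphism. The matrices $Dh_k$ and their inverses are bounded, and $Dh_k$ is Lipschitz, uniformly in $k$, $u_s$, and $\varepsilon$.

**Lemma 1.** For every $L$ there is $c_L$ with the following property. Let $\varepsilon\le1$, and let $u_s$ have total variation $v$ on an interval of length at most $L$. In the $C^1$ norm, the transition map of (1) over this interval is within $c_L\varepsilon(1+v)$ of that of (2). It is within $c_L(\varepsilon+v)$ of that of (2) frozen at the initial value of $u_s$.

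*Proof.* Append the variational equation to both systems. On the region visited, the extended vector fields are bounded and Lipschitz in $(x,Y,u)$. Integrate their difference along the extended solution of (2), cutting the interval of integration into pieces of length $\varepsilon T$ and a remainder.

On a full piece, the integral vanishes if $(x,Y,u_s)$ is frozen. The true integral is therefore at most $C\varepsilon(\varepsilon+v')$, where $v'$ is the variation on that piece. The total is at most $C\varepsilon(1+v)$, and Gronwall's inequality gives the first claim. Freezing $u_s$ in (2) costs a further $Cv$. ∎

Consequently, given $\alpha$ and $\eta>0$, the following holds for $\mu\le1$ and small $\varepsilon$: we have $h_k(X)\subset X$, and every solution starting in $X$ yields an $\eta$-chain $(x(k),Dh_k(x(k)))$.

Let $\mathcal B=\{B:\|B\|,\|B^{-1}\|\le b\}$, with $b$ so large that $\mathcal B$ contains all $Dh_k(x)$ and the matrices of all $\eta$-chains with small $\eta$. Only such $\eta$ will be used. Let $\Sigma=(X\times\mathcal B)^{\mathbb Z}$, with a metric for the product topology, and let $S$ be the shift. For $\omega=(x_k,B_k)_{k\in\mathbb Z}$, write $B^k(\omega)=B_{k-1}\cdots B_0$.

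Let $\Omega_K\subset\Sigma$ be the compact invariant set of $0$-chains in a class $K$. The constant sequence $\omega_{i,u}$ with entries $(\varphi_i(u),e^{A_i(u)})$ belongs to $\Omega_{K_i}$.

**Fact A** ([19, Theorem A], [20, Appendix B]). Inequality (5) holds on a compact invariant subset of $\Sigma$ if and only if that set has a *dominated splitting* of dimension $d$. This means a continuous splitting $\mathbb R^n=E(\omega)\oplus F(\omega)$ with $\dim E=d$, carried by $B_0$ to the splitting at $S\omega$, such that for some $l$,
$$\|B^l(\omega)|_{F}\|\le\tfrac14\,\mathfrak m(B^l(\omega)|_{E}).\tag{8}$$
The constant $\frac14$ may be replaced by any number in $(0,1)$. The splitting is unique, and it extends to the maximal invariant subset of a small closed neighborhood.

Apply this to $\Omega_K$ with $d=d(K)$, and call the larger invariant set $\hat\Omega_K$. If $d=n$, take $E=\mathbb R^n$ and $F=\{0\}$. Define
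$$\psi(\omega):=\log\big|\det B_0|_{E(\omega)}\big|$$
on $\hat\Omega_K$, and extend it continuously to $\Sigma$. There is one such function for each class. For a branch $i$ of $K$,
$$\psi(\omega_{i,u})=\sum_{j\le d(K)}\operatorname{Re}\lambda_j(A_i(u))\ge\Lambda_i.\tag{9}$$

**Lemma 2.** For every $\rho>0$ there is $\eta>0$ such that the following holds. A two-sided $\eta$-chain with $\operatorname{dist}(x_k,K)\le\eta$ for infinitely many positive and infinitely many negative $k$ is within $\rho$ of $\Omega_K$. In particular, for small $\eta$ such chains belong to $\hat\Omega_K$.

*Proof.* Otherwise, take counterexamples with $\eta\to0$ converging to some $\omega\notin\Omega_K$. The limit is a $0$-chain. Moving endpoints in the counterexamples gives, for every $\eta>0$, chains from $K$ to each point $x_k$ of $\omega$ and back to $K$. Hence all $x_k$ lie in $K$, a contradiction. The last claim follows because the hypothesis is shift-invariant. ∎

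### B. Counting Solutions

Fix $u_s$ and $\varepsilon$. For $x\in X$, let $x_k$ be the value at time $k$ of the solution starting at $x$. Let $\omega(x)\in\Sigma$ have entries $(x_k,Dh_k(x_k))$ for $k\ge0$ and an arbitrary fixed entry for $k<0$.

Given $\sigma>0$, call $k$ an *$i$-time* for $x$ if both of the following hold:

- $S^k\omega(x)$ is within $\sigma$ of $\omega_{i,u}$ for some $u\in\Gamma_i$;
- $u_s(t)\in\Gamma_i$ and $|x(t)-\varphi_i(u_s(t))|\le r$ for all $t\in[k,k+1]$.

**Lemma 3.** Given $\sigma,\kappa>0$, there is $\mu^\star\in(0,1]$ such that the following holds for every $\alpha$, all small $\varepsilon$, and all $u_s\in\mathcal S(\mu^\star,\alpha)$, with $C$ independent of $x$ and $M$.

(i) All but at most $\kappa M+C$ of the integers $0\le k<M$ are $i$-times for $x$, for some $i$.

(ii) $X$ can be partitioned into at most $Ce^{\kappa M}$ sets, in each of which any two points $x,y$ satisfy $|x_k-y_k|\le\sigma$ for $0\le k\le M$.

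*Proof.* Let $\phi_u$ be the frozen time-one map and $\Phi(x,u)=(\phi_u(x),u)$ on $X\times\Gamma$. Let $\mathcal E$ be the union of the graphs of the branches. By Assumption 4 and Poincaré recurrence, every $\Phi$-invariant probability measure is carried by $\mathcal E$, where $\Phi$ is the identity.

It follows that $\Phi$ has zero topological entropy, by the variational principle [21]. Also, for any open $U\supset\mathcal E$, the fraction of the first $L$ points of an orbit lying outside $U$ tends to zero uniformly as $L\to\infty$. Otherwise a limit of empirical measures would be invariant and would charge the complement of $U$.

Choose $w$ and $\sigma'\le r$ so that sequences whose entries are $\sigma'$-close for $|k|\le w$ are $\sigma$-close in $\Sigma$. Choose $U$ so that a frozen solution starting in $U$ stays within $\sigma'/2$ of one $\varphi_i(u)$ for $2w+1$ time units, with $D\phi_u$ within $\sigma'/2$ of $e^{A_i(u)}$ along it. Then choose $L\ge8(w+1)/\kappa$ so large that:

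- the fraction above is at most $\kappa/4$;
- a list of at most $e^{\kappa L/2}$ orbits of $\Phi$ approximates every orbit within $\sigma/4$ at times $0,\dots,L$.

Call a block $[jL,(j+1)L]$ *quiet* if the variation of $u_s$ on it is at most $\beta$. For small $\beta$, the input stays in one component of $\Gamma$ on a quiet block. By Lemma 1, for small $\beta$ and $\varepsilon$, each solution and its matrices $Dh_k(x_k)$ are as close as we wish to their frozen counterparts started at time $jL$.

Thus $k$ is an $i$-time for some $i$ whenever $[k-w,k+w+1]$ lies in a quiet block and the frozen orbit is in $U$ at time $k-w$. A quiet block has at most $\kappa L/2$ other times. On such a block, label each solution by an orbit in the list that approximates its frozen counterpart. Solutions with equal labels are $\sigma$-close at the integer times of the block.

On any other block, label a solution by its itinerary in a partition of $X$ into $N_0$ sets of diameter at most $\sigma$. This takes at most $N_0^{L+1}$ labels. By (3), at most $(\mu^\star JL+\alpha)/\beta$ of the first $J$ blocks are not quiet. Both claims follow once $\mu^\star(L+1)(1+\log N_0)\le\beta\kappa/2$. ∎

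### C. Volume Estimate

For a class $K$, an integer $k_0\ge0$, and $\rho>0$, put
$$Z_{K,k_0}:=\{x\in X:\ \operatorname{dist}(S^k\omega(x),\Omega_K)\le\rho\text{ for all }k\ge k_0\}.$$

**Lemma 4.** Given $\kappa>0$, the following holds for all $\rho$ below a threshold independent of $u_s$ and $\varepsilon$. For $x\in Z_{K,k_0}$ and $M\ge k_0$, the set $D=\{y\in X:|y_k-x_k|\le\rho,\ 0\le k\le M\}$ satisfies
$$\operatorname{vol}D\le C\exp\Big(\kappa M-\sum_{k=0}^{M-1}\psi(S^k\omega(x))\Big),\tag{10}$$
with $C$ independent of $x$ and $M$.

*Proof.* Below, $o(1)$ denotes quantities tending to zero with $\rho$, uniformly in all other data. Let $d=d(K)$, let $l$ be as in (8), and put $k_j=k_0+jl$ for $0\le j\le J:=\lfloor(M-k_0)/l\rfloor$.

Choose $\omega_j\in\Omega_K$ within $\rho$ of $S^{k_j}\omega(x)$. At time $k_j$, use coordinates $(a,a')\in\mathbb R^d\times\mathbb R^{n-d}$ given by orthonormal bases of $E(\omega_j)$ and $F(\omega_j)$. These coordinate changes and their inverses are uniformly bounded. Note that $\operatorname{dist}(S^l\omega_j,\omega_{j+1})=o(1)$.

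For $y,y'\in D$, the difference $y_k-y'_k$ is propagated by the mean of $Dh_k$ over a segment. This mean and $Dh_k(y_k)$ are both within $O(\rho)$ of $Dh_k(x_k)$. Hence, from time $k_j$ to $k_{j+1}$, both differences and tangent vectors are propagated by matrices of the form
$$\begin{pmatrix}P_j&0\\0&P'_j\end{pmatrix}+o(1),\tag{11}$$
where $\|P_j'\|\le\mathfrak m(P_j)/4$, $\mathfrak m(P_j)\ge b^{-l}$, and
$$\log|\det P_j|=\sum_{k_j\le k<k_{j+1}}\psi(S^k\omega(x))+o(1).$$
For small $\rho$, the matrices (11) preserve the cone $|a'|\le|a|$. A $d$-plane in this cone is a graph over the $a$-coordinate, and (11) acts on that coordinate as $P_j+o(1)$.

Slice the set $\{y_{k_0}:y\in D\}$ by affine planes parallel to $E(\omega_0)$. On each slice, consider the map from $y_{k_0}$ to the $a$-coordinate of $y_{k_J}$. It is injective, because differences remain nonzero and stay in the cone. Its Jacobian is at least $\prod_{j<J}e^{-o(1)}|\det P_j|$ in absolute value, and its image is uniformly bounded.

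By the change of variables formula, each slice has $d$-volume at most $C\prod_{j<J}e^{o(1)}|\det P_j|^{-1}$. Fubini's theorem gives (10), since the first $k_0$ steps and the last $M-k_J<l$ steps affect only the constant. ∎

### D. Conclusion of the Proof

*Part (a).* By compactness, there is $\delta'>0$ such that every probability vector $q$ supported on one class with $\sum q_i\Lambda_i\le\delta'$ is within $\delta/2$ of $\mathcal P$. Take $\delta'$ smaller than every positive $\Lambda_i$ as well. Let $c_0=1+4\max|\psi|$, with the maximum over all classes. Choose the constants in this order:

1. $\kappa<1/4$ with $4\kappa\le\delta/2$ and $(2+c_0)\kappa<\delta'$.
2. $\rho$ as in Lemma 4, so small that distinct sets $\Omega_K$ are more than $2\rho$ apart and each $\psi$ varies by at most $\kappa$ over distance $\rho$.
3. $\eta$ as in Lemma 2 for $\rho/2$.
4. $\sigma\le\rho$ so small that $\sigma$-close sequences have $\eta$-close zeroth entries.
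5. $\mu^\star$ as in Lemma 3.
6. Given $\alpha$, $\varepsilon^\star$ so small that Lemma 3 applies and all solutions yield $\eta$-chains.

By Lemma 3(i), each $x\in X$ has infinitely many $i$-times for some $i$. Replace the entries of $\omega(x)$ before the first of these by those of the corresponding $\omega_{i,u}$. The result is a two-sided $\eta$-chain to which Lemma 2 applies, and its forward shifts are asymptotic to those of $\omega(x)$. Thus the countably many sets $Z_{K,k_0}$ cover $X$.

Fix one of them and let $x\in Z_{K,k_0}$. After time $k_0$, there are $i$-times only for branches of $K$. Let $q(x,M)$ be the probability vector proportional to the numbers of $i$-times in $[k_0,M)$. For large $M$, uniformly in $x$, these times number at least $(1-2\kappa)M$ in total. Using (9), we obtain
$$|p(M)-q(x,M)|\le4\kappa,\qquad \frac1M\sum_{k=0}^{M-1}\psi(S^k\omega(x))\ge\sum_iq_i(x,M)\Lambda_i-c_0\kappa.\tag{12}$$

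Consider the set of $x\in Z_{K,k_0}$ with $\sum_iq_i(x,M)\Lambda_i>\delta'$. In each element of the partition of Lemma 3(ii) that meets this set, apply Lemma 4 at one point of the intersection. The set then has outer measure at most
$$Ce^{((2+c_0)\kappa-\delta')M},$$
which is summable in $M$. By the Borel–Cantelli lemma, almost every $x\in Z_{K,k_0}$ satisfies
$$\sum_iq_i(x,M)\Lambda_i\le\delta'\qquad\text{for all large }M.\tag{13}$$
Together with (12), this proves (a).

*Part (b).* Let $2\rho_1>0$ be smaller than the distance between any two distinct classes. Run the proof of (a) with $\delta=1$, taking $\rho$ so small that $\operatorname{dist}(x_k,K)\le\rho_1/2$ for $x\in Z_{K,k_0}$ and $k\ge k_0$.

By (13) and the choice of $\delta'$, almost every $x$ lies in some $Z_{K,k_0}$ where $K$ has a branch with $\Lambda_i\le0$. By (C), all branches of $K$ are stable. The closed $\rho_1$-neighborhood $K^+$ of $K$ is then at positive distance from all unstable equilibria.

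The stable equilibria are locally exponentially stable with a common radius and common constants. By the proof of Lemma 3, each frozen solution enters any prescribed neighborhood of the equilibria within a uniformly bounded integer time. Hence there is an integer $L$ such that every frozen solution in $X$ that lies in $K^+$ at times $0,\dots,L$ satisfies $\mathrm{err}(L)\le\mathrm{err}(0)/2$.

Let $v_j$ be the variation of $u_s$ on $[jL,(j+1)L]$. For $jL\ge k_0$, we claim that
$$\mathrm{err}((j+1)L)\le\tfrac12\mathrm{err}(jL)+C(\varepsilon+v_j).$$
If $c_L(\varepsilon+v_j)\le\rho_1/2$, the frozen solution started at time $jL$ lies in $K^+$ at the integer times of the block. The claim then follows from Lemma 1, because the error is a Lipschitz function of $(x,u)\in X\times\Gamma$. Otherwise it follows from $\mathrm{err}\le1$.

Gronwall's inequality and Lemma 1 also give $\mathrm{err}(t)\le C(\mathrm{err}(jL)+\varepsilon+v_j)$ throughout the block. These constants do not depend on $\alpha$. Summing over $j$ and using $\sum_{j<J}v_j\le\mu JL+\alpha$ proves (7). ∎

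## IV. PROOFS OF THEOREMS 2 AND 3

For Theorem 2, we first show that the chains of a slightly contracted family can be followed exactly by (1). We then build a periodic chain from long waiting phases and a bounded number of other steps. A rotation inserted into those steps makes the periodic solution stable.

There are finitely many classes, so we may fix one class $K$. Let $\mathcal I$ be its set of branches and $d=d(K)$. For $i\in\mathcal I$, choose $u_i\in\Gamma_i$ attaining $\Lambda_i$, and put $\bar x_i=\varphi_i(u_i)$.

Take a probability measure $\bar\nu$ with full support on $\Gamma$, and define
$$g_\theta(x,u):=(1-\theta)g(x,u)+\theta\int g(x,v)\,\bar\nu(dv).$$
Objects associated with $g_\theta$ carry the label $\theta$. Replacing $\nu_t$ by $(1-\theta)\nu_t+\theta\bar\nu$ in (4) shows that $\mathcal R_\theta\subset\mathcal R$.

For small $\theta>0$, condition (R2) says that the branches in $\mathcal I$ form one class $K_\theta$ of index $d$. Let $\bar x_i^\theta$ be the continuation of $\bar x_i$. The points $\bar x_i^{\theta'}$, $0\le\theta'\le\theta$, form a connected set of rest points of (4), so they lie in $K$. Hence $K_\theta\subset K$.

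In this section a step of (1) lasts $T_\varepsilon:=\varepsilon T\lceil1/(\varepsilon T)\rceil=1+O(\varepsilon)$, so that every step starts at the same phase of $u_f$. The transition map over one step is called a *step map*.

### A. Waiting and Steering

**Lemma 5.** For small $\theta>0$ there are $C$ and $\lambda\in(0,1)$ such that the following holds for all $i\in\mathcal I$, small $\varepsilon$, and integers $\tau\ge1$. Let $H_k$ be the step map of (1) with $u_s\equiv u_i$ for $0\le k<\tau$, and the time-one map of $g_\theta(\cdot,u_i)$ for all other $k\in\mathbb Z$. There is an orbit $z_{k+1}=H_k(z_k)$ in $X$ with
$$|z_k-\bar x_i^\theta|\le C\lambda^{\operatorname{dist}(k,[0,\tau])}\qquad(k\in\mathbb Z),\tag{14}$$
$$|z_k-\bar x_i|\le C(\varepsilon+\lambda^k+\lambda^{\tau-k})\qquad(0\le k\le\tau).\tag{15}$$

*Proof.* The matrix $B=e^{A_i(u_i)}$ has no eigenvalue on the unit circle, so $(w_k)\mapsto(w_{k+1}-Bw_k)$ is invertible on bounded sequences. On a small fixed ball around $\bar x_i$, and for small $\theta$ and $\varepsilon$, the maps $H_k(z)-Bz$ have a small Lipschitz constant. Also, $H_k(\bar x_i)-\bar x_i=O(\theta+\varepsilon)$. The contraction principle gives an orbit in this ball.

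For any point $a$ of the ball, $w_k=z_k-a$ is a bounded solution of
$$w_{k+1}=(B+\Delta_k)w_k+H_k(a)-a,$$
with $\|\Delta_k\|$ uniformly small. Roughness of exponential dichotomies [22, Section 7.6] yields $|w_k|\le C\sum_j\lambda^{|k-j|}|H_j(a)-a|$.

For $a=\bar x_i^\theta$, the residuals $H_j(a)-a$ vanish outside $[0,\tau)$, which gives (14). For $a=\bar x_i$, they are $O(\varepsilon)$ inside $[0,\tau)$, which gives (15). ∎

Fix such a $\theta$.

**Lemma 6.** There are $\eta>0$ and $m_0$ such that the following holds for all small $\varepsilon$. For every $(x,x',B)$ within $\eta$ of $\mathcal R_\theta$, there is a piecewise constant input with values in $\Gamma$ and at most $m_0$ pieces whose step map $h$ satisfies $h(x)=x'$ and $Dh(x)=B$.

*Proof.* Let $Q(x)$ be the convex hull of $\hat g(x,\Gamma)$, and let $\mathcal W=\{(x,\zeta):\zeta\in\operatorname{int}Q(x)\}$. At a point of $\mathcal W$, $\zeta$ is a convex combination, with positive weights, of finitely many points $\hat g(x,v_a)$ that span the space affinely. The weights can be adjusted continuously for nearby $(x,\zeta)$. In particular, $\mathcal W$ is open.

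By (R1) and the full support of $\bar\nu$, the mean $\bar\zeta(x)=\int\hat g(x,v)\,\bar\nu(dv)$ is interior to $Q(x)$. The compact set
$$\{(x,(1-\theta)\zeta+\theta\bar\zeta(x)):\ x\in X,\ \zeta\in Q(x)\}$$
therefore has a compact neighborhood $\mathcal W_1\subset\mathcal W$. A partition of unity gives one finite list $v_1,\dots,v_A\in\Gamma$ and continuous convex weights $\beta_a$ on $\mathcal W_1$ with $\zeta=\sum_a\beta_a(x,\zeta)\hat g(x,v_a)$.

Let $(x_*,Y_*)$ be a relaxed solution for $g_\theta$ whose triple is within $\eta$ of $(x,x',B)$. For $\xi=(\xi_1,\xi_2)\in\mathbb R^n\times\mathbb R^{n\times n}$ of norm at most $2\eta$, set
$$x_\xi(t)=x_*(t)+(1-t)(x-x_*(0))+t\xi_1,\qquad Y_\xi(t)=Y_*(t)+t\xi_2.$$
If $\eta$ is small, independently of $(x_*,Y_*)$, then $(x_\xi,(\dot x_\xi,\dot Y_\xi Y_\xi^{-1}))\in\mathcal W_1$ for almost every $t\in[0,1]$. Thus $(x_\xi,Y_\xi)$ solves (4) from $(x,I)$, with weights $\beta_a(t,\xi)$ on the points $v_a$ that are measurable in $t$ and continuous in $\xi$.

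Divide $[0,1]$ into $m_1$ equal intervals. On each of them, apply $v_1,\dots,v_A$ in turn, for durations equal to the integrals of $\beta_a(\cdot,\xi)$ over that interval. Hold $v_A$ on $[1,T_\varepsilon)$. For the resulting step map, $\Theta(\xi):=(h(x),Dh(x))$ is continuous in $\xi$.

The freezing argument of Lemma 1 shows that, in the average system, this input reproduces $(x_\xi,Y_\xi)$ up to $C/m_1$. Passing from (2) to (1) adds at most $C\varepsilon m_1$. Choosing first $m_1$ and then $\varepsilon$, we make $\Theta(\xi)$ lie within $\eta$ of $(x_*(1),Y_*(1))+\xi$.

The map $\xi\mapsto\xi+(x',B)-\Theta(\xi)$ now sends the ball of radius $2\eta$ into itself. Brouwer's theorem gives a fixed point, and hence the required input. ∎

Decrease $\eta$ so that, by Lemma 2, all periodic $\eta$-chains meeting $K$ belong to $\hat\Omega_K$. Fix one of the points $\bar x_i^\theta$ as a base point $x^\circ$.

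### B. A Loop Without Distortion

We use the following result of Bonatti, Gourmelon, and Vivier [15]; see also [16, Section 4].

**Fact B.** Given $d\ge2$, $b>1$, and $\eta_0>0$, there is $l_0$ with the following property. Consider a cyclic sequence of at least $l_0$ real $d\times d$ matrices whose norms and inverse norms are at most $b$. Suppose it has no *$l_0$-dominated splitting*, that is, no nontrivial invariant splitting $E_1\oplus E_2$ with $\|B^{l_0}|_{E_2}\|<\frac12\mathfrak m(B^{l_0}|_{E_1})$ at every position. Then the matrices can be changed by less than $\eta_0$ each so that all eigenvalues of their product have the same modulus.

**Lemma 7.** There is a periodic $\eta/2$-chain $\gamma$ for $g_\theta$, starting at $x^\circ$ and with some period $k_\gamma$, such that $B^{k_\gamma}(\gamma)$ is a positive multiple of the identity on $E(\gamma)$.

*Proof.* Let $\Omega^\theta$ be the set of two-sided $0$-chains for $g_\theta$ in $K_\theta$. For each $j$, take a finite $1/j$-dense subset of $\Omega^\theta$ and the segments $|k|\le j$ of its elements. Since their endpoints lie in $K_\theta$, they can be joined into a periodic $1/j$-chain $\gamma_j$ for $g_\theta$ that starts at $x^\circ$ and has length at least $j$. For large $j$ we have $\gamma_j\in\hat\Omega_K$. If $d=1$, it suffices to traverse such a chain twice.

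Let $d\ge2$ and fix $l_0$. We claim that, for large $j$, the restriction of $\gamma_j$ to $E$ has no $l_0$-dominated splitting. Otherwise, along a subsequence it has one with $\dim E_1=d'<d$ fixed. The restricted products then satisfy (5) for $d'$, with constants depending only on $l_0$ and $b$.

The angle between $E$ and $F$ is bounded below and $E$ dominates $F$. So the singular values of $B^k|_E$ agree, up to a uniform factor, with the $d$ largest singular values of $B^k$. Every point of $\Omega^\theta$ is a limit of shifts of the $\gamma_j$ along the subsequence. Hence (5) holds for $d'$ on $\Omega^\theta$, contradicting $d(K_\theta)=d$.

By Fact B, for large $j$ an arbitrarily small change of the restricted matrices makes all eigenvalues of their product $G$ have one modulus $c$. The matrix $G/c$ is similar to a direct sum of companion matrices of real polynomials with all roots on the unit circle. Each of these polynomials can be approximated by a real polynomial whose roots are distinct roots of unity, and the companion matrix of the latter has finite order. A further arbitrarily small change of the last matrix therefore makes some power of $G$ a positive multiple of the identity.

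Keep the action on $F$ unchanged. If the changes are small, we obtain an $\eta/2$-chain for $g_\theta$ on which $E\oplus F$ is still invariant and dominated. By uniqueness, it is the splitting of Fact A for the new chain. Passing to a multiple of the period completes the proof. ∎

### C. Construction of the Stable Periodic Solution

*The periodic chain.* Choose $L\ge1$ with $C\lambda^L\le\eta$ in (14). Given integers $\tau_i\ge1$, form for each $i\in\mathcal I$ an *excursion* with three parts:

1. a fixed $\eta$-chain for $g_\theta$ from $x^\circ$ to $\bar x_i^\theta$;
2. the orbit $z_{-L},\dots,z_{\tau_i+L}$ of Lemma 5 with $\tau=\tau_i$ and matrices $DH_k(z_k)$, its two endpoints being replaced by $\bar x_i^\theta$;
3. a fixed $\eta$-chain for $g_\theta$ back to $x^\circ$.

The $\tau_i$ steps from $z_0$ to $z_{\tau_i}$ are *waiting steps*. They are produced by the constant input $u_i$ and lie within $O(\varepsilon)$ of $\mathcal R$. All other steps lie within $\eta$ of $\mathcal R_\theta$.

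Let $\omega$ be the periodic chain whose period consists of $J+2J'$ periods of $\gamma$ followed by all the excursions. Place time zero at the start of the middle $J$ periods of $\gamma$. For small $\varepsilon$, $\omega$ is an $\eta$-chain for $g$ that meets $K$, so $\omega\in\hat\Omega_K$. Let $G$ be the restriction to $E(\omega)$ of the product over one period of $\omega$.

*Equalizing the multipliers.* Take a singular value decomposition $G=UDV^\top$. Let $\Pi$ be the matrix of a $d$-cycle, with one sign changed if necessary so that $R:=V\Pi U^\top$ has determinant $1$. Then $GR=UD\Pi U^\top$ and $(D\Pi)^d=\pm(\det D)I$. All eigenvalues of $GR$ therefore have modulus $|\det G|^{1/d}$. Write $R=R_1^J$, where $R_1$ is a rotation of $E(\omega)$ with $\|R_1-I\|\le\pi/J$.

For $0\le j<J$, let $G_j=B^{jk_\gamma}(\omega)|_{E(\omega)}$. As $J'\to\infty$, we have $E(\omega)\to E(\gamma)$, uniformly in the excursions. Moreover, $B^{jk_\gamma}(\omega)=B^{jk_\gamma}(\gamma)$ is scalar on $E(\gamma)$. So once $J'$ is large enough in terms of $J$, all the $G_j$ have condition number at most $2$.

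In every period and for each $0\le j<J$, multiply $B_{jk_\gamma}$ on the right by the map that equals $G_jR_1G_j^{-1}$ on $E$ and the identity on $F$. This changes the matrix by at most $C/J$, where $C$ depends only on $\hat\Omega_K$. Fix $J$ with $C/J\le\eta/2$, and then fix $J'$. The modified steps remain within $\eta$ of $\mathcal R_\theta$.

By induction, the modified product on $E$ up to time $jk_\gamma$ is $G_jR_1^j$, and over the whole period it is $GR$. On $F$ the product is unchanged. By domination, its eigenvalues there are smaller in modulus than every eigenvalue of $G$. The full modified product thus has spectral radius $|\det G|^{1/d}$.

Realize each non-waiting step by Lemma 6 and each waiting step by its constant input. We obtain a periodic input, with period a multiple of $\varepsilon T$, and a periodic solution of (1) through $x^\circ$. Its largest Floquet multiplier has modulus $|\det G|^{1/d}$.

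*Choosing the waiting times.* Let $q\in\mathcal P$ be supported on $\mathcal I$, and assume $\delta<1$. By (6) and (R3), we may fix $i_0\in\mathcal I$, independently of $q$, with $\Lambda_{i_0}<0$. Let $q'$ be obtained from $(1-\delta/4)q$ by adding $\delta/4$ to entry $i_0$. Then
$$|q'-q|\le\delta/2,\qquad\sum_iq_i'\Lambda_i\le-2\kappa,\quad\text{where }\kappa:=\delta|\Lambda_{i_0}|/8.$$
Set $\tau_i=\lfloor q_i'\tau\rfloor+1$ for $i\in\mathcal I$, with $\tau$ large.

By (15), (9), and Lemma 1, there are $w$ and $\varepsilon^\star$, independent of $q$ and $\tau$, with the following property. If $\varepsilon<\varepsilon^\star$, then each waiting step $k$ of excursion $i$, apart from the first and last $w$, satisfies $\psi(S^k\omega)\le\Lambda_i+\kappa$. The solution also stays within $r/2$ of $\bar x_i$ during such a step. Summing over a period gives
$$\log|\det G|=\sum_k\psi(S^k\omega)\le\sum_i\tau_i(\Lambda_i+\kappa)+C\le-\kappa\tau+C,$$
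with $C$ independent of $\tau$. For large $\tau$, the periodic solution is locally exponentially stable.

Every solution in its basin satisfies $\liminf_{t\to\infty}p_i(t)\ge q_i'-O(1/\tau)$ for all $i$. Since $\sum_ip_i(t)\le1$, we get $\limsup_{t\to\infty}|p(t)-q|\le\delta$ for large $\tau$.

Finally, the number of non-waiting steps in a period is independent of $q$, $\delta$, $\tau$, and $\varepsilon$. The variation of the input over one period is therefore bounded by a constant $\alpha$ independent of these quantities. The period is at least $\tau$, so the input belongs to $\mathcal S(\alpha/\tau,\alpha)$. Taking also $\tau\ge\alpha/\mu$ proves Theorem 2. ∎

### D. Genericity

*Condition (R1).* It is open because $X$ is compact. For density, choose $N_1=(n+1)^2$ distinct points $v_a\in\Gamma$ and smooth functions $\chi_a$ that equal $1$ at $v_a$ and $0$ at the other chosen points. Consider
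$$g(x,u)+\sum_a\chi_a(u)(b_a+C_ax).$$
For fixed $x$, the map from the parameters $(b_a,C_a)_a$ to the perturbed tuple $(\hat g(x,v_a))_a$ is an affine bijection with $C^1$ dependence on $x$.

The $N_1$-tuples in $\mathbb R^{n+n^2}$ that lie in a hyperplane form a finite union of manifolds of codimension at least $N_1-(n+n^2)=n+1$. Letting $x$ vary adds only $n$ dimensions. The parameters for which (R1) fails are thus contained in $C^1$ images of lower-dimensional manifolds, and they form a null set.

*Condition (R2).* It is open by definition. Fix $g\in\mathcal G$, a small $\rho$, and $\eta$ from Lemma 2. For $\tilde g$ near $g$, its branches are within $\eta$ of those of $g$. By Gronwall's inequality, each element of $\tilde{\mathcal R}$ is within $\eta/2$ of $\mathcal R$.

Any finite segment of a two-sided $0$-chain for $\tilde g$ in $\tilde K_i$ can be completed to a periodic $\eta/2$-chain for $\tilde g$ through branch $i$. This is an $\eta$-chain for $g$ to which Lemma 2 applies. Letting the segment grow, we see that the original chain and all its shifts are within $\rho$ of $\Omega_{K_i}$.

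For small $\rho$, Fact A gives $d(\tilde K_i)\le d(K_i)$. Applying the same observation to constant chains shows that $\tilde K_j=\tilde K_i$ implies $K_j=K_i$. In any nonempty open subset of $\mathcal G$, choose $g$ minimizing the integer
$$\sum_i\big(d(K_i)+\#\{j:K_j=K_i\}\big).$$
Near this $g$, no class can split and no index can drop. Hence (R2) holds on a dense set.

*Condition (R3).* On the open dense set where (R1) and (R2) hold, each $\Lambda_i$ is continuous. Extend $\varphi_i$ to a $C^2$ map near $\Gamma_i$ by the implicit function theorem. Let $\chi$ be a cutoff that equals $1$ near the graph of $\varphi_i$ and is supported in a small neighborhood of it.

Adding $s\chi(x,u)(x-\varphi_i(u))$ to $g$, for small $s$, replaces $A_i$ by $A_i+sI$. It shifts $\Lambda_i$ by $s\,d(K_i)$ and leaves the other rates unchanged. So (R3) is open and dense in this set, which proves Theorem 3. ∎

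## V. ILLUSTRATION: BISTABLE SYSTEMS

*A translated double well.* Let $f$ satisfy Assumption 1 and have the average
$$g(x,u)=(x-u)-(x-u)^3,\qquad\Gamma=[-a,a],\qquad X=[-a-2,a+2].$$
The branches are $u-1$, $u$, and $u+1$, with rates $-2$, $1$, and $-2$.

If $a<1/2$, every frozen field points away from the origin at $x=\pm1/2$. The three branches lie in different classes, so (C) and (7) hold.

If $a>1/2$, the ranges of adjacent branches overlap, and this persists under perturbation. There is then a single class. The functions $1$, $g$, and $D_xg$ are polynomials in $u$ of distinct degrees, so $g$ is regular. By Corollary 1, the worst-case fraction of time at the unstable equilibrium tends to exactly $2/3$.

*A rotated double well.* Let $X$ be the disc of radius $2$ in the plane, let $\Gamma=[-a,a]$, and let
$$g(x,u)=A(u)x-|x|^2x,\qquad A(u)=-I+2\begin{pmatrix}\cos2u&\sin2u\\ \sin2u&-\cos2u\end{pmatrix}.$$
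The frozen systems are rotated copies of one gradient system. They have stable equilibria at $\pm(\cos u,\sin u)$ and a saddle at the origin with eigenvalues $1$ and $-3$.

Suppose $a<\pi/6$, and put $c_a=2\cos2a-1>0$ and $W=x_1^2-x_2^2$. Every relaxed solution satisfies $\dot W\ge2(c_a-W)|x|^2$. For nonzero $w<c_a$, chains with small $\eta$ therefore cannot leave $\{W\ge w\}$. Nonzero points with $W=0$ move into $\{W>0\}$. Thus the class of the saddle is $\{0\}$.

The linearization at the origin maps the cone $\{W\ge0\}$ strictly into itself, so the index is $1$ by [19, Theorem B]. The saddle has volume rate $1$, and (7) holds although its trace is negative.

For $a\ge\pi/4$, the matrices $A(\pi/4)$ and $A(-\pi/4)$ commute and sum to $-2I$. Alternating them with any dwell time $\tau$ gives the product $e^{-2\tau}I$. The index is now $2$, and the saddle has volume rate $-2$. For $f=g$, this switching makes the origin attract an open set of states, as the value $1$ in Corollary 1 suggests. The frozen eigenvalues are the same in the two regimes, so they alone cannot decide tracking.

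*Regularity cannot be omitted from Theorem 2.* Let $f=g=ux-x^3$, $\Gamma=\{-1,1\}$, and $X=[-2,2]$. Condition (R1) fails, and all branches lie in one class. The set $\mathcal P$ contains the vector with weights $2/3$ at $x=0$ and $1/3$ at $x=1$, both in the mode $u=1$.

For nonzero solutions, $\frac{d}{dt}\log|x|=u_s-x^2$. An occupation vector close to the one above would make the time average of the right-hand side positive, since $r<1/2$. This contradicts boundedness, so the vector is not attained.

## VI. CONCLUSION

We considered slow-fast systems whose frozen average dynamics converge to hyperbolic equilibria in a compact trapping region. In the slow-fast limit, the time that almost every solution spends at each moving equilibrium is constrained by one linear inequality per class. For regular systems, which are generic when the slow input has at least $(n+1)^2$ values, this description is exact. Condition (C) is then necessary and sufficient for almost every solution to track the stable equilibria in time average.

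Two cases remain open:

- Theorem 1 applies to any number of modes, but the converse relies on (R1). Systems with few modes, or with affine dependence on a few slow inputs, would need a steering argument based on Lie brackets.
- Frozen systems with bifurcations or other recurrent motions are not covered. If they have positive entropy, the counting estimate of Lemma 3 fails and (6) would have to be modified.
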